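# Separating Sampling from Distortion: Single-Rollout Packing Laws for Token Surprise

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-rollout uncertainty scores treat token surprises as an arbitrary vector, although each returned probability also says how often its token should be sampled. We ask which surprise histograms a rollout can produce when the model is unknown, and show that the answer is a bin-packing problem. The largest probability with which any language model, sampling from itself, produces a histogram $\mu$ of $L$ tokens is $\exp\{-L\mathcal K(\mu)\}$, up to a lower-order term in the exponent. Here $\mathcal K$ is a concave program over the dual feasible functions of bin packing. We then determine the largest mean negative log likelihood (NLL) compatible with a given upper-tail NLL in long spans. This frontier is discontinuous: as the top-10% average reaches $\log 2$, the attainable mean jumps from about 0.087 to 0.693 nats, and it jumps again at the logarithm of every larger integer. Finally, $\mathcal K$ gives a finite-sample lower confidence bound on the divergence between decoder and model, using only the sampled tokens' log probabilities. For bounded surprises, its slack is of order $L^{1/3}$ up to logarithms, and this order is necessary. On independent, identically distributed returns, no valid bound improves its leading term.

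## 1 Introduction

A hosted language model often returns one number per generated token, its log probability. Chen and Li [1] build a submission rule from these numbers. Their score, Tail NLL, averages the largest 10% of token surprises, and conformal risk control sets its cutoff.

Their study raises two issues about the returned numbers themselves. In generated code, the top 10% of tokens carry 96–97% of total NLL, and Tail NLL and Mean NLL have rank correlation 0.999. They relate this to an explanatory model with a common background, and note that the data do not establish that model. They also decompose surprise into entropy, decoder drift and sampling noise, but evaluating the drift requires the next-token distribution.

Both issues lead to one question: *which lists of log probabilities can a model produce by sampling from itself?* A long list in which every probability is 0.8 is implausible under every model, because each such token leaves probability 0.2 to alternatives that never appear. A list in which every probability is 0.5 is entirely plausible. Existing audits do not address this distinction, since they rely on a reference model, further queries or the probabilities of unsampled tokens.

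**We treat each returned probability as an item and each next-token distribution as a unit bin.** A token of probability $a$ is sampled a fraction $a$ of the times it is offered, so each observation stands for $1/a$ items of size $a$. A histogram can persist in the long run exactly when these items fill bins without waste.

Our contributions are as follows.

- **A model-free likelihood for surprise histograms.** We identify the exponent of the largest probability that any autoregressive model can give a histogram (Theorem 1).
- **The exact frontier between Tail NLL and Mean NLL.** It has an explicit one-dimensional formula and jumps at logarithms of integers. It also shows that a small Tail NLL forces NLL to concentrate in the tail, with no background model (Theorem 2, Corollary 1).
- **Single-rollout certification of decoder divergence.** We give a lower confidence bound valid for every model, decoder and span-length rule, together with two converses (Theorems 3 and 4).

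## 2 Problem Formulation

**Generators.** A *generator* consists of a finite vocabulary, a possibly random context, and next-token laws $p_t$ and $q_t\ll p_t$. These laws are determined by the context and the earlier tokens. Token $Y_t$ is drawn from the decoder $q_t$, and the user observes
$$x_t=p_t(Y_t),\qquad \ell_t=-\log x_t .$$
The generator is *matched* if $q_t=p_t$. It uses *truncation* if $q_t$ is $p_t$ conditioned on a set of most probable tokens, of mass $Z_t$. Top-$p$ and top-$k$ decoding are examples. We place no bound on the vocabulary size.

**Spans.** For an answer span, the context includes the thinking tokens. After the end-of-sequence (EOS) token, we continue with deterministic tokens. Our high-probability bounds hold simultaneously over lengths $L$ up to a budget $B$, so they cover a span of random length with EOS removed.

**Profiles and scores.** The *profile* of a span is $\mu_L=L^{-1}\sum_{t\le L}\delta_{x_t}$. It determines Mean NLL $\bar\ell$ and Tail NLL $T_k$, the average of the $k$ largest surprises. Chen and Li use $k=\lceil 0.1L\rceil$.

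**Decoder divergence.** Define
$$\Lambda_L=\sum_{t\le L}\log\frac{q_t(Y_t)}{p_t(Y_t)} .$$
Its increments have conditional mean $D_{\rm KL}(q_t\Vert p_t)$, the divergence term in the decomposition of [1]. Under truncation, $\Lambda_L=-\sum_t\log Z_t$ exactly.

## 3 Packing Laws: Method and Theory

### 3.1 Packing the returned probabilities

A function $F:(0,1]\to[0,1]$ is *dual feasible* if $\sum_iF(a_i)\le1$ for every finite list with $\sum_ia_i\le1$ [3, 4]. These functions form a convex set containing the identity. For a finitely supported law $\mu$ on $(0,1]$, define
$$\mathcal K(\mu)=\sup_{F\text{ dual feasible}}\int\log\frac{F(a)}{a}\,d\mu(a).\tag{1}$$
This is a finite concave program with one variable per atom of $\mu$. A finite mixture $(w_j,p^j,q^j)$ *represents* $\mu$ if drawing $j\sim w$ and then $Y\sim q^j$ gives $p^j(Y)\sim\mu$.

**Proposition 1 (Packing duality).**

(a) *A nondecreasing $F^\star$ attains (1), $0\le\mathcal K(\mu)<\log2$, and*
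$$\mathcal K(\mu)=\min\sum_jw_jD_{\rm KL}(q^j\Vert p^j)$$
*over representations of $\mu$. Some minimizer has $q^j(v)=F^\star(p^j(v))$ whenever $q^j(v)>0$.*

(b) *Among representations by truncation, the minimum of $\sum_jw_j/Z_j$ is the fractional number of unit bins needed to pack $\mu(\{a\})/a$ items of each size $a$.*

*Proof.* Appendix A.1 adapts classical packing dualities to next-token laws.

The items in (b) have total volume one. Thus $\mathcal K(\mu)=0$ exactly when they pack without waste. The next theorem shows that adapting to earlier tokens cannot avoid the cost $\mathcal K$.

**Theorem 1 (Largest probability of a profile).** *Let $\mu$ be the profile of a list of $L$ probabilities, with $d$ distinct values and largest surprise $\ell_{\max}$. Let $\Pi(\mu)$ be the supremum of $P(\mu_L=\mu)$ over matched generators. Then*
$$e^{-L\mathcal K(\mu)-r_L}\le\Pi(\mu)\le e^{-L\mathcal K(\mu)},$$
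*where*
$$r_L=\min\Big\{d\log(L+1),\ \lceil\sqrt L\rceil\big(\ell_{\max}+1+2\log(L+1)\big)\Big\}.$$

*Proof.* Appendix A.2 gives a supermartingale bound and two constructions.

The second bound on $r_L$ applies even when all returned values are distinct.

### 3.2 Why does NLL concentrate in the upper tail?

Put $\beta=k/L$. An arbitrary nonnegative vector satisfies only $\beta T_k\le\bar\ell\le T_k$. Sampling can lower the upper limit considerably.

For $\eta\ge0$, let $a=e^{-\eta}$, $n=\lfloor1/a\rfloor$ and $r=1-na$. A bin holds $n$ items of size $a$ and has room $r$ left. Set $\kappa(\eta)=0$ if $r=0$, and otherwise
$$\kappa(\eta)=\frac{-\log(1-r)}{r\log(a/r)} .$$
Define
$$\Gamma(\eta,y)=\min\{\eta,\ \log n+\kappa(\eta)y\},\qquad
C_\beta(\tau)=\sup_{0\le\eta\le\tau}\big\{\beta(\tau-\eta)+\Gamma(\eta,\beta(\tau-\eta))\big\}.\tag{2}$$

**Theorem 2 (Tail–mean frontier).**

(a) *Fix $M>0$ and $\delta\in(0,1)$, and put $\varepsilon_L=M\sqrt{\log(2B/\delta)/(2L)}+e^{-M}$. For every matched generator, with probability at least $1-\delta$,*
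$$\bar\ell\le C_\beta(T_k+\varepsilon_L/\beta),\qquad\beta=k/L,\tag{3}$$
*for all $k\le L\le B$ with $T_k\le M$. Under truncation, the same holds with $\bar\ell-\Lambda_L/L$ on the left.*

(b) *For every $\beta\in(0,1)$, $\tau\ge0$ and $m<C_\beta(\tau)$, some matched generator satisfies $\lim_LT_{\lceil\beta L\rceil}\le\tau$ and $\lim_L\bar\ell>m$ almost surely.*

*Proof.* Appendix A.3 solves the one-step problem and transfers it to rollouts.

Hence $C_\beta(\tau)$ describes how much entropy per token can pass a Tail NLL cutoff $\tau$.

**Corollary 1 (Jumps and forced concentration).** *Fix $\beta\in(0,1)$. For every integer $n\ge1$, $C_\beta(\log n)=\log n$ and*
$$C_\beta(\tau)\le\log n+\beta(\tau-\log n+1/n)\qquad\text{for }\log n\le\tau<\log(n+1).\tag{4}$$
*If $\beta\le0.4$, then $C_\beta$ jumps at each of $\log2,\log3,\dots$. As $\tau\downarrow0$,*
$$\frac{\beta\tau}{C_\beta(\tau)}=1-\frac{1-\beta+o(1)}{\log(1/\tau)} .\tag{5}$$

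*Proof.* Appendix A.4 evaluates (2).

The ratio in (5) bounds from below the tail's share of total NLL in a long matched span with Tail NLL $\tau$. Concentration therefore follows from a small score alone. In the same limit, Mean NLL must agree with Tail NLL on the order of two spans with scores $\tau<\tau'$ whenever $C_\beta(\tau)<\beta\tau'$.

### 3.3 Single-rollout certification of decoder divergence

For a fixed dual feasible $F$, the product $\prod_tF(x_t)/q_t(Y_t)$ is a nonnegative supermartingale. With probability at least $1-\delta$, therefore,
$$\Lambda_L\ge\sum_{t\le L}\log\frac{F(x_t)}{x_t}-\log\frac1\delta\qquad\text{for all }L.\tag{6}$$
The right side is observable, but the best $F$ depends on the rollout. We now pay for choosing it afterwards.

Fix a grid $A\subset(0,1]$ of $N$ points with smallest point $e^{-M}$. Round each $x_t\ge e^{-M}$ down to $\tilde x_t\in A$, and let $\tilde\mu_L$ be the rounded profile.

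**Theorem 3 (Model-free divergence certificate).** *Put $\Delta=M+\log(B+1)$, $b=\log(N+1)$ and*
$$\rho=(B\Delta^2b^2)^{1/3}+b+1+\log(1/\delta).$$
*For every generator, with probability at least $1-\delta$,*
$$\Lambda_L\ge L\,\mathcal K(\tilde\mu_L)-\sum_{t\le L}\log\frac{x_t}{\tilde x_t}-\rho\tag{7}$$
*for all $L\le B$ with $\max_{t\le L}\ell_t\le M$.*

*Proof.* Appendix A.5 uses a randomly shifted net of monotone functions.

A grid with surprise spacing $1/B$ makes the rounding term at most one. A positive right side rejects matched sampling for all models at once.

**Theorem 4 (Limits of certification).**

(a) *Suppose a statistic $\widehat\Lambda(x_1,\dots,x_L)$ satisfies $P(\widehat\Lambda\le\Lambda_L)\ge1-\delta$ for every generator. Whenever the $x_t$ are independent and identically distributed (i.i.d.) with finite support, $\widehat\Lambda\le L\mathcal K(\mu_L)$ with probability at least $1-\delta$.*

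(b) *Let $m,h\ge1$ be integers with $2^h\ge m$, and put $L=m^3h$. Some matched two-token generator takes its probabilities in a grid of $N=2m(2^h-1)$ points in $(1/3,2/3)$ and has*
$$\mathbb E\,[L\mathcal K(\mu_L)]\ \ge\ \frac{mh}{36}\ \ge\ \frac{L^{1/3}\log^{2/3}(N+1)}{75}.$$

*Proof.* Appendix A.6 gives an indistinguishable generator and a bisection construction.

By (a), for i.i.d. returns on the grid, a valid bound exceeds (7) by more than $\rho$ with probability at most $\delta$.

In (b), $\Lambda_L=0$ and there is no rounding. A slack $\rho_0+\log(1/\delta)$ valid for all $\delta$ would imply $\mathbb E[L\mathcal K(\mu_L)]\le\rho_0+1$. Taking $B=L$, the slack in (7) is therefore sharp on these grids up to a factor $O(\log^{2/3}(B+1))$. The case $m=1$ shows why a grid is needed: at unlimited precision, a matched generator can keep $\mathbb E\,\mathcal K(\mu_L)\ge1/36$ for any given $L$.

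## 4 Worked Examples

### Q1: Can a span have a flat background?

Suppose a fraction $1-\beta$ of tokens have the same probability $y\in(1/2,1-\beta)$. Take $F(y)=1-\beta$, and $F(a)=\beta a/(1-y)$ for $a\ne y$. A bin contains $y$ at most once, and checking both cases shows that $F$ is dual feasible. Whatever the other tokens are,
$$\mathcal K(\mu)\ge(1-\beta)\log\frac{1-\beta}{y}+\beta\log\frac{\beta}{1-y}.$$
By (6), the event that 900 of 1,000 tokens have probability 0.8 has probability below $e^{-36}$ under every matched generator.

If all tokens have probability $y$, then $\mathcal K=-\log(y\lfloor1/y\rfloor)$. For $y>1/2$, this equals the true per-token divergence of greedy decoding.

### Q2: How much entropy passes a Tail NLL cutoff?

Table 1 evaluates (2) at the tail fraction used in [1]. Just below $\log2$, the extremal generator mixes deterministic steps with roughly 91:9 choices. At $\log2$, it can toss a fair coin at every step.

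| Tail NLL $\tau$ | 0.3 | 0.5 | $\uparrow\log2$ | $\log2$ | $\uparrow\log3$ | $\log3$ |
|---|---|---|---|---|---|---|
| Largest Mean NLL | 0.035 | 0.061 | 0.087 | 0.693 | 0.745 | 1.099 |
| Guaranteed tail share | 85% | 82% | 80% | 10% | 15% | 10% |

**Table 1: The long-span frontier at $\beta=0.1$.** Entries are rounded numerical values, and arrows denote left limits. No proof depends on them.

### Q3: How many tokens does the certificate need?

Take $M=12$, $N=3000$ and $\delta=0.05$. Then $\rho/B$ is about 0.12 at $B=4096$ and 0.0035 at $B=10^6$. With $F$ chosen afterwards, a 4K rollout can certify only a large divergence. A prespecified $F$ costs just $\log(1/\delta)$ by (6). Independent rollouts can also be concatenated into one generator, provided that EOS tokens and invalid rollouts are kept.

## 5 Related Work

**Token surprise.** The closest work is [1]. It expresses Tail NLL as a conditional value-at-risk [2] and compares it with Mean NLL under a sparse-signal model. Wang et al. [5] observe empirically that a minority of reasoning tokens have high entropy. Theorem 2 gives the exact constraint between the two scores that sampling alone imposes.

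**Packing and size-biased sampling.** Dual feasible functions [3, 4], the configuration linear program [6], perfect-packing criteria [7, 8] and linear grouping [9] are classical. The law of a size-biased pick from a random distribution is known as its structural distribution [10]. Proposition 1(a) is an instance of entropy splitting for antiblocking corners [11], and of the duality between growth-optimal e-values and reverse information projections [12]. We claim no novelty for these dualities. To our knowledge, their connection to returned log probabilities is new, as are Theorems 1–4.

**Monotone prediction.** Kotłowski, Koolen and Malek [13] use a net of monotone functions to obtain regret $O(T^{1/3}\log^{2/3}T)$ in online isotonic regression. They also give an $\Omega(T^{1/3})$ block construction, and a bisection argument against adaptively chosen covariates. Theorem 3 adapts their net to unobserved distributions on any vocabulary. Theorem 4(b) combines their two constructions and obtains the $\log^{2/3}N$ dependence on precision.

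**Auditing generation.** Table 2 compares the information that audits use. The other methods answer more specific questions with stronger access.

| Approach | Target | Information used |
|---|---|---|
| Decoder reverse engineering [14] | Top-$k$ or top-$p$ parameter | Repeated chosen prompts |
| Model equality testing [15] | Agreement with a reference | Samples from both models |
| Distance estimation [16] | Total variation between models | Prefix queries |
| Transcript checking [17] | Consistency with a sampler | Recomputed probabilities |
| Censored extraction [18] | Hidden next-token law | Top-$K$ alternatives |
| This paper | Lower bound on decoder divergence | Sampled tokens' log probabilities |

**Table 2: Audit targets and the access they require.**

## 6 Discussion and Limitations

**What is certified.** The certificate is one-sided and assumes that the returned values are the model's probabilities. A distorting decoder can produce a perfectly packable profile, and (7) never certifies more than $\log2$ per token. It bounds the divergence term in the drift of [1] and says nothing about the two entropy terms.

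**Scope of optimality.** Theorem 4(a) concerns i.i.d. returns and bounds valid for all decoders. Token order can carry more information in nonstationary spans. Knowing that the decoder truncates can also help. Proposition 1(b) gives a sharp population bound for that case, but we have not derived its finite-sample counterpart.

**Empirical scope.** We report no experiments. The error term in (3) is large for spans of a few thousand tokens, and the decoder in [1] truncates. Corollary 1 therefore identifies a mechanism for the concentration observed there without predicting its measured value. None of our results concerns whether an answer is correct.

## A Complete proofs

We use three standard facts.

- **Ville's inequality.** A nonnegative supermartingale started at one ever exceeds $1/\delta$ with probability at most $\delta$.
- **Hoeffding's lemma.** A centered variable $\xi$ in an interval of length $\gamma$ has $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\gamma^2/8}$.
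- **The type bound** [19, Theorem 11.1.4]. If $\mu$ is an empirical law of $L$ points with $d$ atoms, then $L$ i.i.d. draws from $\mu$ have empirical law $\mu$ with probability at least $(L+1)^{-d}$.

### A.1 Proof of Proposition 1

Let $\mu$ have atoms $a_1,\dots,a_d$ with masses $\mu_i>0$. A *configuration* is a vector $c\in\mathbb Z_{\ge0}^d$ with $Z_c:=\sum_ic_ia_i\le1$. There are finitely many. Let $p^c$ have $c_i$ *listed* tokens of probability $a_i$, with the remaining mass split into tokens smaller than every $a_i$.

**Step 1: weak duality.** For any representation and any dual feasible $F$, Jensen's inequality gives
$$\int\log\frac{F(a)}a\,d\mu-\sum_jw_jD_{\rm KL}(q^j\Vert p^j)
=\mathbb E\log\frac{F(p^j(Y))}{q^j(Y)}\le\log\sum_jw_j\sum_{v:q^j(v)>0}F(p^j(v))\le0.$$

**Step 2: attainment.** Let $u=\sum_cw_cc$ maximize $\sum_i\mu_i\log u_i$ over the convex hull of configurations. Unit vectors are configurations, so every $u_i$ is positive. Put $f_i=\mu_i/u_i$. First-order optimality gives $f\cdot c\le f\cdot u=1$ for all $c$. Hence $f\cdot c=1$ whenever $w_c>0$.

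For these $c$, let $q^c$ give probability $f_i$ to each listed token of size $a_i$. The mixture represents $\mu$, because $\sum_cw_cc_if_i=\mu_i$. Its average divergence is $\sum_i\mu_i\log(f_i/a_i)$.

Define $F^\star(a)=\max\{f_i:a_i\le a\}$, with an empty maximum equal to zero. This function is nondecreasing. It is dual feasible because replacing each item of a list by its maximizing $a_i$, and dropping items with none, gives a configuration. Since $F^\star(a_i)\ge f_i$, Step 1 forces $F^\star(a_i)=f_i$ and shows that both $F^\star$ and the mixture are optimal.

The identity function gives $\mathcal K\ge0$. Packing $\lfloor1/a\rfloor$ copies of $a$ gives $F(a)\le1/\lfloor1/a\rfloor<2a$, so $\mathcal K<\log2$.

**Step 3: truncation.** The fractional bin number is the minimum of $\sum_c\lambda_c$ over $\lambda\ge0$ with $\sum_c\lambda_cc_i=\mu_i/a_i$ for all $i$. The retained tokens of a truncation representation form configurations, and the weights $w_j/Z_j$ are feasible for this program.

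Conversely, take an optimal $\lambda$, which puts no weight on $c=0$. Set $w_c=\lambda_cZ_c$ and truncate $p^c$ to its listed tokens. The weights sum to $\sum_i\mu_i=1$, the mixture represents $\mu$, and $\sum_cw_c/Z_c=\sum_c\lambda_c$. ∎

### A.2 Proof of Theorem 1

**Step 1: upper bound.** Under matched sampling, $F^\star(x_t)/x_t$ has conditional mean $\sum_{v:p_t(v)>0}F^\star(p_t(v))\le1$. The product over $t\le L$ therefore has mean at most one. It equals $e^{L\mathcal K(\mu)}$ on $\{\mu_L=\mu\}$, and Markov's inequality applies.

**Step 2: few distinct values.** Let the context contain i.i.d. indices $j_t\sim w$ from the minimizer in Proposition 1(a), and set $p_t=p^{j_t}$. Under the decoder $q^{j_t}$, the returns are i.i.d. with law $\mu$. Their profile is then $\mu$ with probability at least $(L+1)^{-d}$.

Each string contributing to this event has matched probability $e^{-L\mathcal K(\mu)}$ times its decoder probability. Thus $\Pi(\mu)\ge(L+1)^{-d}e^{-L\mathcal K(\mu)}$.

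**Step 3: group the values.** For a list $x$, let $\Phi(x)=\max_F\prod_tF(x_t)$. Let $\mathcal N(x)$ be the largest number of length-$L$ strings whose returned probabilities rearrange $x$, over matched generators with a fixed context. Conditioning on the context shows that $\Pi(\mu)=\mathcal N(x)\prod_tx_t$. Therefore
$$\Pi(\mu)\,e^{L\mathcal K(\mu)}=\mathcal N(x)\Phi(x).$$

Following linear grouping [9], sort $x_1\ge\dots\ge x_L$ and cut the list into consecutive blocks of size $s=\lceil\sqrt L\rceil$, the last possibly shorter. Let $y_t$ be the largest entry of the block containing $t$. Then $y$ has at most $s$ distinct values, $y_t\ge x_t$, and $y_{t+s}\le x_t$. Step 2 gives $\mathcal N(y)\Phi(y)\ge(L+1)^{-s}$.

**Step 4: show that $\mathcal N(x)\ge\mathcal N(y)$.** For each value $v$ of $y$, list the entries $x_t$ with $y_t=v$. Modify an optimal generator for $y$ as follows. At a prefix where old probability $v$ has occurred $j$ times, give each token of old probability $v$ the $(j+1)$st entry of that list, if there is one. Give all other old tokens probability zero.

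No probability increases, so the remaining mass can go to one new token. Every string counted for $y$ is now counted for $x$.

**Step 5: compare $\Phi(x)$ with $\Phi(y)$.** Let $F$ be nondecreasing and optimal for $y$. Put $\theta=s/L$ and $F'(a)=(1-\theta)F(a)+\theta a$. Use $F'(x_t)\ge(1-\theta)F(y_{t+s})$ for $t\le L-s$, and $F'(x_t)\ge\theta e^{-\ell_{\max}}$ otherwise. Since $F\le1$ and $(1-\theta)^{L-s}\ge e^{-s}$,
$$\Phi(x)\ge e^{-s}L^{-s}e^{-s\ell_{\max}}\Phi(y).$$
Steps 3–5 give the second bound on $r_L$. ∎

### A.3 Proof of Theorem 2

The *surprise law* of $p$ is the law of $\ell=-\log p(Y)$ for $Y\sim p$. Let $\mathcal S$ be the set of finite mixtures of surprise laws. For a fixed $\eta$, write
$$G=\mathbb E\min(\ell,\eta),\qquad X=\mathbb E(\ell-\eta)_+ .$$

**Lemma A.1.** *Every law in $\mathcal S$ satisfies $G\le\Gamma(\eta,X)$. For every $y\ge0$, some law in $\mathcal S$ has $X=y$ and $G=\Gamma(\eta,y)$.*

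*Proof.* Clearly $G\le\eta$, which proves the inequality when $r=0$. Let $r>0$. By linearity, it suffices to show $G\le\log n+\kappa X$ for a single $p$.

A token of probability $z\le a$ contributes $\eta z$ to $G$ and the concave amount $z\log(a/z)$ to $X$. If two tokens lie in $(0,a)$, move mass from the smaller to the larger until one reaches $0$ or $a$. This preserves $G$ and does not increase $X$. We may thus assume that $p$ has $j$ tokens of probability at least $a$ and one of probability $s\in[0,a)$. Since $(n+1)a>1$, we have $j\le n$.

If $j<n$ or $s=0$, then $p$ has at most $n$ atoms, and $G$ is at most its entropy, hence at most $\log n$. Otherwise $j=n$ and $0<s\le r$. The large tokens contribute at most $(1-s)\log\{n/(1-s)\}$ to $G$. Since $\eta=\log n-\log(1-r)$,
$$G-\log n\le-(1-s)\log(1-s)-s\log(1-r),\qquad X=s\log(a/s).$$
After dividing by $s$, it remains to prove
$$\varphi(s):=\kappa\log\frac as+\frac{1-s}{s}\log(1-s)+\log(1-r)\ge0\qquad\text{on }(0,r].$$
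The definition of $\kappa$ gives $\varphi(r)=0$. Put $\omega=-\log(1-r)/r$, so that $\omega\le1/(1-r)$. Since $r\log(a/r)\le1$, we have $\kappa\ge\omega r\ge\omega-1$. As $-\log(1-s)/s$ increases in $s$,
$$s\varphi'(s)=-\kappa-1-\frac{\log(1-s)}s\le-\kappa-1+\omega\le0 .$$
This proves the inequality.

For attainment, consider three distributions and their values of $(X,G)$:

- The uniform law on $n$ tokens gives $(0,\log n)$.
- The law $(a,\dots,a,r)$ gives $(X^\star,\eta)$, where $X^\star=r\log(a/r)$, read as zero if $r=0$.
- The uniform law on $V>e^\eta$ tokens gives $(\log V-\eta,\eta)$.

Mix the first two if $y\le X^\star$. Otherwise mix the last two, with $V$ large enough. ∎

**Step 1: the population frontier.** For a law $\nu$ on $[0,\infty)$ with quantile function $Q$, put
$$t_\beta(\nu)=\frac1\beta\int_{1-\beta}^1Q,\qquad g_\beta(\nu)=\int_0^{1-\beta}Q .$$
Its mean is $\beta t_\beta+g_\beta$. By [2], $\beta t_\beta=\min_{\eta\ge0}(\beta\eta+X)$.

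For $\nu\in\mathcal S$, take a minimizing $\eta$. Then $\eta\le t_\beta$ and $X=\beta(t_\beta-\eta)$. Lemma A.1 bounds the mean $X+G$ by $C_\beta(t_\beta)$. Equivalently,
$$g_\beta(\nu)\le D_\beta(t_\beta(\nu)),\qquad
D_\beta(\tau):=C_\beta(\tau)-\beta\tau=\sup_{0\le\eta\le\tau}\{\Gamma(\eta,\beta(\tau-\eta))-\beta\eta\}.\tag{A.1}$$
The last expression shows that $D_\beta$, and hence $C_\beta$, is nondecreasing.

**Step 2: sharpness.** Choose $\eta$ for which the expression in (2) exceeds $m$. Lemma A.1 with $y=\beta(\tau-\eta)$ supplies $\nu\in\mathcal S$ with mean above $m$ and $t_\beta(\nu)\le\eta+y/\beta=\tau$. Let the context draw the mixture component independently for each step. The surprises are then i.i.d. from the finitely supported law $\nu$, and the strong law proves (b).

**Step 3: approximate a rollout by a law in $\mathcal S$.** Let $W_1$ be the $L^1$ distance between distribution functions, which equals that between quantile functions. Put $z_t=\min(\ell_t,M)$. Let $\nu_t$ be its conditional law given the past, and $\hat\nu$ the empirical law of $z_1,\dots,z_L$. Set
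$$S_L(u)=\sum_{t\le L}\big(\mathbf 1\{z_t>u\}-\nu_t((u,\infty))\big),\qquad I_L=\frac1M\int_0^M|S_L(u)|\,du .$$
Then $W_1(\hat\nu,L^{-1}\sum_t\nu_t)=MI_L/L$. Jensen's inequality in $u$ and Hoeffding's lemma give $\mathbb Ee^{\lambda I_L}\le2e^{\lambda^2L/8}$ for $\lambda>0$. A Chernoff bound and a union bound show that, with probability at least $1-\delta$,
$$I_L\le\sqrt{L\log(2B/\delta)/2}\qquad\text{for all }L\le B.$$

Next, regroup the tokens of $p_t$ below $e^{-M}$ into tokens of probability exactly $e^{-M}$ and at most one remainder $s<e^{-M}$. The new surprise law differs from $\nu_t$ only by moving mass $s$ from $M$ to $-\log s$. This costs $s\log(e^{-M}/s)\le e^{-M}$ in $W_1$. Averaging over $t$ gives $\nu\in\mathcal S$ with $W_1(\hat\nu,\nu)\le\varepsilon_L$.

**Step 4: remove the cap.** If $T_k\le M$, capping leaves the smallest $L-k$ surprises unchanged. Thus $\bar\ell=\beta T_k+g_\beta(\hat\nu)$ and $t_\beta(\hat\nu)\le T_k$. Both $g_\beta$ and $\beta t_\beta$ are 1-Lipschitz in $W_1$, so (A.1) yields
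$$\bar\ell\le\beta T_k+\varepsilon_L+D_\beta(T_k+\varepsilon_L/\beta)=C_\beta(T_k+\varepsilon_L/\beta).$$
Under truncation, apply this to the matched generator with laws $q_t$. Its surprises are $\ell_t+\log Z_t\le\ell_t$. Their mean is $\bar\ell-\Lambda_L/L$, and their tail average is at most $T_k$. ∎

### A.4 Proof of Corollary 1

**Step 1: the staircase.** The expression in (2) is at most $\beta(\tau-\eta)+\eta\le\tau$. Taking $\eta=\tau=\log n$ gives $C_\beta(\log n)=\log n$.

Now let $\log n\le\tau<\log(n+1)$. For $\eta\le\log n$, the same bound gives at most $\log n+\beta(\tau-\log n)$. For $\eta\in(\log n,\tau]$,
$$\tau-\eta\le\log\{(n+1)a\}=\log(1+a-r)\le a-r\le a\log(a/r).$$
Hence $\kappa(\eta)(\tau-\eta)\le a\omega\le a/(1-r)=1/n$, which proves (4).

Concavity of the logarithm gives $1/n\le\log(1+1/n)/\log2$. The left limit of $C_\beta$ at $\log(n+1)$ is therefore below $\log(n+1)$ whenever $\beta(1+1/\log2)<1$. This includes $\beta\le0.4$.

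**Step 2: small cutoffs.** As $\eta\downarrow0$, we have $n=1$ and $\kappa(\eta)\sim1/\log(1/\eta)$. Since $\min(\eta,y)-\beta\eta\le(1-\beta)y$, (A.1) gives
$$D_\beta(\tau)\le(1-\beta)\beta\tau\sup_{\eta\le\tau}\kappa(\eta)=(1-\beta+o(1))\frac{\beta\tau}{\log(1/\tau)}.$$
The choice $\eta=\beta\tau/\log(1/\tau)$ has $\kappa(\eta)\beta(\tau-\eta)\sim\eta$ and gives the matching lower bound. Substituting in $C_\beta(\tau)=\beta\tau+D_\beta(\tau)$ proves (5). ∎

### A.5 Proof of Theorem 3

**Step 1: control a finite net.** Fix an integer $J\ge1$ and put $\gamma=\Delta/J$. Let $\mathcal G$ be the set of nondecreasing maps $A\to\{-J\gamma,\dots,-\gamma,0\}$. Then $|\mathcal G|=\binom{N+J}{J}\le(N+1)^J$.

Call a token *eligible* at step $t$ if $p_t(v)\ge e^{-M}$, and write $\tilde p_t(v)$ for its rounded probability. For $g\in\mathcal G$, put
$$\Sigma_t(g)=\sum_{v\text{ eligible}}e^{g(\tilde p_t(v))}.$$
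Let $\pi^g_t(v)=e^{g(\tilde p_t(v))}/\Sigma_t(g)$ on eligible tokens, and zero elsewhere. This vector is determined by the past and has mass at most one. Hence the average over $g$ of $\prod_t\pi_t^g(Y_t)/q_t(Y_t)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{t\le L}g(\tilde x_t)\le\sum_{t\le L}\log q_t(Y_t)+\sum_{t\le L}\log\Sigma_t(g)+Jb+\log\frac1\delta\tag{A.2}$$
for all $g\in\mathcal G$ and all $L$ such that $Y_1,\dots,Y_L$ are eligible. Fix a path in this event and such an $L\le B$.

**Step 2: round the optimizer without bias.** Let $F$ be nondecreasing and optimal for $\tilde\mu_L$, and set $F'(a)=\{BF(a)+a\}/(B+1)$. This function is nondecreasing and dual feasible, and $\log F'\in[-\Delta,0]$ on $A$. Also,
$$\sum_{t\le L}\log F(\tilde x_t)\le\sum_{t\le L}\log F'(\tilde x_t)+1 .$$
For $U$ uniform on $[0,1)$, define $g_U=\gamma\lfloor\gamma^{-1}\log F'+U\rfloor\in\mathcal G$. Each $g_U(a)$ has mean $\log F'(a)$ and lies in an interval of length $\gamma$. Jensen's inequality, Hoeffding's lemma and dual feasibility give
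$$\mathbb E_U\log\Sigma_t(g_U)\le\frac{\gamma^2}8+\log\sum_{v\text{ eligible}}F'(\tilde p_t(v))\le\frac{\gamma^2}8 .$$
The unobserved normalizers thus cost only a second-order term.

**Step 3: average and optimize.** Integrating (A.2) over $g=g_U$ yields
$$\sum_{t\le L}\log F(\tilde x_t)\le\sum_{t\le L}\log q_t(Y_t)+Jb+\frac{B\Delta^2}{8J^2}+1+\log\frac1\delta .$$
Take $J=\lceil(B\Delta^2/(4b))^{1/3}\rceil$. Since $4^{-1/3}+4^{2/3}/8<1$, the two terms involving $J$ total at most $b+(B\Delta^2b^2)^{1/3}$. Subtracting $\sum_t\log\tilde x_t$ from both sides proves (7). ∎

### A.6 Proof of Theorem 4

**Step 1: an indistinguishable generator.** Let the returns be i.i.d. with law $\mu$. Drawing components independently from the minimizer in Proposition 1(a) gives a generator with the same law of returns. For this generator,
$$\Lambda_L=\sum_{t\le L}\log\frac{F^\star(x_t)}{x_t}\le L\mathcal K(\mu_L).$$
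Validity gives $P(\widehat\Lambda\le L\mathcal K(\mu_L))\ge1-\delta$. This event depends only on the returns, which proves (a).

**Step 2: bisect within cells.** For (b), put $\lambda=1/(18m)$ and $s=m^2$. Divide $(1/2,2/3)$ into $m$ cells of width $3\lambda$, and place $2^h-1$ points in the open middle third of each. These points $y$ and their complements $1-y$ form the grid.

The generator spends $h$ rounds in each cell. A round queries the median $y$ of the cell's remaining points and samples $s$ tokens from $(y,1-y)$. Let $K$ count the sampled tokens of probability $y$. If $K\ge sy$, mark $y$ with $+$ and keep only the points below it. Otherwise mark it with $-$ and keep only the points above it. The total length is $mhs=L$. Within each cell, every $-$ point lies below every $+$ point.

**Step 3: build a dual feasible function.** For each queried $y$, set $F(y)=y\pm\lambda$ according to its mark, and $F(1-y)=1-F(y)$. Set $F=0$ elsewhere. Each $F(y)$ stays in the cell of $y$, so the ordering of the marks makes $F$ nondecreasing on its support.

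A bin holds at most two points of that support, since all exceed $1/3$. For two such points with $u+v\le1$, we have $F(u)+F(v)\le F(u)+F(1-u)=1$. Thus $F$ is dual feasible.

**Step 4: bound the gain per round.** Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, a round contributes
$$K\log\Big(1\pm\frac\lambda y\Big)+(s-K)\log\Big(1\mp\frac\lambda{1-y}\Big)
\ge\frac{\lambda|K-sy|}{y(1-y)}-9s\lambda^2\ge4\lambda|K-sy|-\frac1{36}$$
to $\sum_t\log\{F(x_t)/x_t\}$.

Given the past, $K$ is binomial with variance $\sigma^2=sy(1-y)\ge2m^2/9$. Its fourth central moment is $3\sigma^4+\sigma^2\{1-6y(1-y)\}\le3\sigma^4$. Hölder's inequality gives
$$\mathbb E|K-sy|\ge\frac{\sigma^3}{\sqrt{3\sigma^4}}\ge\frac m4 .$$
Each round therefore gains at least $1/18-1/36=1/36$ in expectation, and $\mathbb E[L\mathcal K(\mu_L)]\ge mh/36$.

Finally, $2^h\ge m$ implies $\log(N+1)\le3h$. Since $mh=L^{1/3}h^{2/3}$ and $36\cdot3^{2/3}<75$, the second inequality in (b) follows. ∎
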